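# Deviation bound for discontinuous statistics of non-causal random fields

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

McDiarmid's inequality [McDiarmid, 1989] requires only that each observation have a bounded effect on a statistic. No continuity is needed, so it applies to classification errors, counts and ranks. This feature survives for geometrically ergodic Markov chains [Dedecker and Gouëzel, 2015].

Texts and images are more naturally modelled by non-causal random fields, in which each value is a function of its neighbours on all sides and of an innovation [Doukhan and Truquet, 2007]. [Garnier and Langhendries, 2020] proved a deviation bound for such fields under a contraction hypothesis. Their bound concerns sums of Lipschitz local functions, and it loses a logarithmic factor. For bounded innovations the logarithm can be removed by a standard argument (Remark 2). The Lipschitz hypothesis is a more serious restriction. Changing one innovation may move every value of the field, and a discontinuous statistic may react to each of these moves, however small.

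We remove the Lipschitz hypothesis on the statistic. If the equation is contracting and its noise is absolutely continuous, then McDiarmid's inequality holds, up to a constant, for **every measurable function with bounded differences**. There is no logarithm and no lower limit on the deviation. The result holds in every lattice dimension and for every contraction coefficient $\rho<1$. The noise density need not be continuous, positive or bounded, and the innovations may be unbounded. We also show that our tail condition is optimal and that, in lattice dimension at least two, an arbitrarily small atom in the noise can destroy the inequality.

Section 2 describes the model, and Section 3 states the results and compares them with earlier work. Section 4 computes the density of the field. Section 5 approximates a statistic by its conditional expectation given a noisy observation, and Section 6 concludes. Three technical proofs are in the appendices.

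## 2 Model

### 2.1 Probabilistic model

Fix $\kappa,d\ge1$ and a norm $\|\cdot\|$ on $\mathbb R^d$. We write $|t|$ for the sup norm of $t\in\mathbb Z^\kappa$ and $|\Lambda|$ for the cardinality of a set $\Lambda$. The innovations $(\varepsilon_t)_{t\in\mathbb Z^\kappa}$ are i.i.d. with law $\mu_\varepsilon$ on a standard Borel space $E$.

#### 2.1.1 Functional equation

Let $\mathcal B\subset\mathbb Z^\kappa\setminus\{0\}$ be finite and nonempty, let $r=\max_{s\in\mathcal B}|s|$, and let $F:(\mathbb R^d)^{\mathcal B}\times E\to\mathbb R^d$ be Borel. We study the stationary solution, constructed in Section 4.1, of

$$X_t=F(X_{t+\mathcal B},\varepsilon_t),\qquad X_{t+\mathcal B}=(X_{t+s})_{s\in\mathcal B}.\tag{1}$$

**Contraction hypothesis (H₁).** There are $\lambda_s\ge0$ with $\rho=\sum_{s\in\mathcal B}\lambda_s\in(0,1)$ such that, for all $x,x',e$,

$$\|F(x,e)-F(x',e)\|\le\sum_{s\in\mathcal B}\lambda_s\|x_s-x'_s\|.$$

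**Innovation moment hypothesis (H₂).** There are a Borel function $W:E\to[1,\infty)$ and $a>0$ such that, for all $x,e,e'$,

$$\|F(x,e)-F(x,e')\|\le W(e)+W(e'),\qquad \mathbb E\exp\big(a(\ln W(\varepsilon_0))^\kappa\big)<\infty.$$

**Density hypothesis (H₃).** There are Borel sets $E_1\subset E_2\subset\cdots$ with union $E$ such that, for all $m$, all $x$ and all Borel $A\subset\mathbb R^d$,

$$\mathbb P\big(\varepsilon_0\in E_m,\ F(x,\varepsilon_0)\in A\big)\le m\,\mathrm{Leb}(A).$$

In particular, (H₃) holds if $F(x,\varepsilon_0)$ has a density bounded uniformly in $x$.

#### 2.1.2 Examples

**Additive noise.** Let $F(x,e)=f(x)+e$ satisfy (H₁). This includes contracting non-causal autoregressions and bidirectional recurrent networks, ReLU activations being allowed. Hypothesis (H₃) holds whenever $\varepsilon_0$ has a density $p$: take $E_m=\{p\le m\}$. Hypothesis (H₂) holds with $W(e)=1+\|e\|$ for any noise with Gaussian, exponential or stretched exponential tails.

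**Random weights.** Let $F(x,(e',e''))=f(x,e')+e''$ satisfy (H₁), with $f$ bounded. The variable $e'$ may be a dropout mask. The hypotheses hold if the second component of the innovation is independent of the first and is a noise as above.

**Conditional heteroscedasticity.** Let $d=1$ and let $F(x,e)=f(x)+\sigma(x)e$ satisfy (H₁) on $E=[-1,1]$. The hypotheses hold if $\varepsilon_0$ has a density and $0<\inf\sigma\le\sup\sigma<\infty$.

### 2.2 Setting for the concentration inequality

A Borel function $\Psi$ of finitely many coordinates $x_t$ has *differences bounded by* $(c_t)$ if changing $x_t$ alone changes $\Psi$ by at most $c_t$. This will be our only assumption on the statistic.

In learning, the main example is

$$S_{\mathcal I}=\sum_{t\in\mathcal I}\Phi(X_{t+\bar{\mathcal B}}),\qquad n=|\mathcal I|,$$

where $\mathcal I,\bar{\mathcal B}\subset\mathbb Z^\kappa$ are finite and $\Phi$ is the cost of a predictor. Then $S_{\mathcal I}/n$ is the empirical risk and its expectation is the risk. If $0\le\Phi\le1$, we may take $c_s=|\{t\in\mathcal I:s\in t+\bar{\mathcal B}\}|$, so that

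$$\sum_s c_s^2\le n|\bar{\mathcal B}|^2.\tag{2}$$

## 3 Main result

### 3.1 Statements

The benchmark is the independent case.

**Theorem 1** ([McDiarmid, 1989]). *If the $X_t$ are independent and $\Psi$ has differences bounded by $(c_t)$, then*

$$\mathbb P(|\Psi(X)-\mathbb E\Psi(X)|\ge u)\le2\exp\Big(-\frac{2u^2}{\sum_tc_t^2}\Big).$$

We prove the same statement, up to a constant, for the solution of (1).

**Theorem 2** (Non-causal McDiarmid inequality). *Assume (H₁), (H₂) and (H₃). There is $C<\infty$, depending only on the model, such that every Borel function $\Psi$ with differences bounded by $(c_t)$ satisfies*

$$\ln\mathbb E\exp\big(\Psi(X)-\mathbb E\Psi(X)\big)\le C\sum_tc_t^2.\tag{3}$$

*Consequently, for all $u>0$,*

$$\mathbb P(|\Psi(X)-\mathbb E\Psi(X)|\ge u)\le2\exp\Big(-\frac{u^2}{4C\sum_tc_t^2}\Big).\tag{4}$$

**Corollary 1.** *Under the same hypotheses, for every Borel $\Phi$ with values in $[0,1]$, all finite $\mathcal I,\bar{\mathcal B}$ and all $u>0$,*

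$$\mathbb P(|S_{\mathcal I}-\mathbb ES_{\mathcal I}|\ge u)\le2\exp\Big(-\frac{u^2}{4C|\bar{\mathcal B}|^2n}\Big).$$

*In particular, given $M$ predictors with costs in $[0,1]$, with probability at least $1-\eta$ all their empirical risks are within $2|\bar{\mathcal B}|\sqrt{C\ln(2M/\eta)/n}$ of their risks.*

The constant does not depend on $\Phi$. The corollary thus covers the 0–1 loss of arbitrary classifiers, with no margin condition and no regularity of the decision boundaries.

The next theorem explains the hypotheses on the noise.

**Theorem 3.**

1. *Let $\kappa\ge2$, $\beta\in(0,1)$ and $\mu_\varepsilon=\beta\delta_0+(1-\beta)\mathrm{Unif}[0,1]$. There are an additive model satisfying (H₁) and (H₂), and constants $\vartheta,C'>0$, such that for every cube $\mathcal I$ the statistic $S_{\mathcal I}=\sum_{t\in\mathcal I}\mathbf 1\{X_t\le0\}$ satisfies*
$$\mathbb P(|S_{\mathcal I}-\mathbb ES_{\mathcal I}|\ge\vartheta n)\ge\exp(-C'n^{1-1/\kappa}).$$
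*Hence (4) fails for every $C$.*

2. *Let $\kappa\ge1$ and $0<2\kappa\lambda<1$. Consider $X_t=\lambda\sum_{s\in\mathcal B}X_{t+s}+\varepsilon_t$, where $\mathcal B$ consists of the $2\kappa$ nearest neighbours of $0$. Suppose that $\varepsilon_0$ has a density on $\mathbb R$ and that $\mathbb E\ln^\kappa(1+|\varepsilon_0|)<\infty$. Then the conclusion of Theorem 2 holds if and only if $\mathbb E\exp(a\ln^\kappa(1+|\varepsilon_0|))<\infty$ for some $a>0$.*

**Remark 1.** The constant $C$ is not explicit. It depends on moduli of continuity in measure of the transition density and of the derivatives of $F$, on which we make no quantitative assumption.

### 3.2 Comparison with other McDiarmid inequalities

**Non-causal fields.** For Lipschitz separable $\Phi$, Theorem 2 of [Garnier and Langhendries, 2020] bounds the deviation probability of $S_{\mathcal I}$ by an expression of the form $2\exp(-(u-u_0)^2/(Cn\ln n))$, for $u\ge u_0$. In the later version [Garnier and Langhendries, 2022], the denominator is of order $n(\ln n)^\kappa$ under uniform contraction. Under contraction in $L^m$ it is of order $n^{1+4/m}(\ln n)^\kappa$, and there is a polynomial remainder. Our Theorem 2 differs in four ways.

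- The statistic need not be Lipschitz, continuous or additive.
- The denominator is of order $n$, and $u_0=0$.
- Gaussian tails hold for unbounded innovations. The 2020 moment hypothesis bounds all the $L^m$ norms of $\varepsilon-\varepsilon'$ by one constant, which forces bounded innovations.
- In exchange, we assume (H₃), take the state space to be $\mathbb R^d$, and state the contraction pointwise rather than in $L^m$. The two sets of hypotheses are therefore not nested. By Theorem 3, (H₃) cannot simply be dropped.

**Functional dependence.** The method of [El Machkouri et al., 2013] measures the effect of resampling one innovation. Along these lines, Theorem 3.3 of [Jiang et al., 2025] gives Gaussian tails without a logarithm for Lipschitz sums of spatial autoregressions with bounded noise. For a threshold indicator, the usual estimate of the summed $L^p$ dependence coefficients is of order $p^\kappa$, and that theorem then gives tails of order $\exp(-c(u/\sqrt n)^{2/(1+2\kappa)})$. For a general measurable $\Phi$, contraction gives no rate for these coefficients.

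**Markov chains.** [Dedecker and Fan, 2015] treat separately Lipschitz functions of contracting chains. [Dedecker and Gouëzel, 2015] prove that an irreducible aperiodic stationary chain satisfies (4) if and only if it is geometrically ergodic. Their conclusion is the closest to ours, but their proof uses return times and so depends on the order of time.

**Gibbs fields and codings.** Inequality (4) is known under Dobrushin's condition [Külske, 2003] and under uniform decay of a coupling matrix [Chazottes et al., 2007]. These conditions involve worst-case conditionings and do not follow from (H₁). For a Gaussian autoregression, for instance, two conditional laws can be at total variation distance arbitrarily close to one. [Chazottes et al., 2026] use Marton's inequality to prove Gaussian concentration for finitary codings of i.i.d. fields with square integrable coding volume. We also use Marton's inequality, but the map $\varepsilon\mapsto X$ is in general not finitary.

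To our knowledge, (4) was not previously available for general contracting non-causal fields with absolutely continuous noise.

## 4 Non-causal fixed point

### 4.1 Existence of the fixed point

We consider (1) on $\mathbb Z^\kappa$ and on discrete tori $\mathbb T$ of side larger than $2r$. On a torus, $|t|$ is the sup distance to $0$. Put

$$G=\sum_{k\ge0}\lambda^{*k},\qquad\theta=\rho^{1/(2r)},$$

where $\lambda^{*k}$ is the $k$-th convolution power of $(\lambda_s)$. Then $\sum_tG(t)=1/(1-\rho)$ and $G(t)\le\theta^{2|t|}/(1-\rho)$. By (H₂), there is $C_*$ with $\|F(0,e)\|\le C_*W(e)$ for all $e$.

**Lemma 1.** *If $\sup_s\theta^{|s|}W(e_s)<\infty$, equation (1) with innovations $e=(e_s)$ has a unique solution $X(e)$ with $\sup_t\theta^{|t|}\|X_t(e)\|<\infty$. For two such families $e,e'$,*

$$\|X_t(e)\|\le C_*\sum_sG(s-t)W(e_s),\tag{5}$$

$$\|X_t(e)-X_t(e')\|\le\sum_{s:\,e_s\ne e'_s}G(s-t)\big(W(e_s)+W(e'_s)\big).\tag{6}$$

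*Proof.* For the norm $\sup_t\theta^{|t|}\|x_t\|$, the right side of (1) is a contraction of ratio $\rho\theta^{-r}=\sqrt\rho$. Both bounds follow by iterating an inequality of the form $u_t\le\sum_s\lambda_su_{t+s}+g_t$. ∎

Since $\mathbb E\ln^\kappa W(\varepsilon_0)<\infty$, we have

$$\sum_s\mathbb P\big(W(\varepsilon_s)>\theta^{-|s|}\big)<\infty.\tag{7}$$

So $X=X(\varepsilon)$ is almost surely defined, and it is stationary by uniqueness. By the Borel–Cantelli lemma, it coincides with any stationary solution having a finite moment, such as that of [Doukhan and Truquet, 2007].

**Remark 2.** Suppose that $W\le\bar W$ and that $\Psi$ is $c_t$-Lipschitz in each $x_t$. By (6), changing $\varepsilon_s$ changes $\Psi(X)$ by at most $2\bar W\sum_tc_tG(s-t)$. Theorem 1, applied to the innovations, and Young's inequality give the tail bound $2\exp(-(1-\rho)^2u^2/(2\bar W^2\sum_t c_t^2))$, without (H₃). We claim no novelty for this observation.

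### 4.2 Density of the fixed point

We now work on a torus. Let $\mathcal P$ be a countable partition of $E$ into nonempty Borel sets such that each $E_m$ is a finite union of parts. Write $P(e)$ for the part containing $e$.

We use the jointly measurable forms of the Radon–Nikodym and disintegration theorems, and the representation of a kernel by a uniform variable [Kallenberg, 2021]. With (H₃), they give Borel maps $q_P(x,y)\ge0$ and $e_P(x,y,v)\in P$ such that, for every $x$ and every Borel $g\ge0$,

$$\int_Pg(F(x,e),e)\,\mu_\varepsilon(de)=\int_{\mathbb R^d}\int_0^1g\big(y,e_P(x,y,v)\big)\,q_P(x,y)\,dv\,dy.\tag{8}$$

We choose versions satisfying $\sum_{P\subset E_m}q_P\le m$ everywhere, for every $m$.

A *configuration* is a family $\xi_t=(x_t,P_t,v_t)\in\mathbb R^d\times\mathcal P\times[0,1]$, and $d\xi$ denotes the product of Lebesgue and counting measures. Let $\partial_sF$ be the matrix of partial derivatives of $F$ in $x_s$. We set it to zero where it does not exist or has operator norm larger than $\lambda_s$. Define

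$$q_t(\xi)=q_{P_t}(x_{t+\mathcal B},x_t),\qquad e_t(\xi)=e_{P_t}(x_{t+\mathcal B},x_t,v_t),\qquad J_{t,t+s}(\xi)=\partial_sF(x_{t+\mathcal B},e_t(\xi)).$$

The other blocks of the matrix $J$ are zero, and $J_\Lambda$ is its restriction to $\Lambda\times\Lambda$.

**Lemma 2.** *Let $\Lambda\subset\mathbb T$ and fix $(x_t)_{t\notin\Lambda}$. Let $X^\Lambda$ solve (1) on $\Lambda$ with these boundary values. The image of the measure*

$$\det(\mathrm{Id}-J_\Lambda)\prod_{t\in\Lambda}q_t\;d\xi_\Lambda$$

*under $\xi_\Lambda\mapsto(x_t,e_t(\xi))_{t\in\Lambda}$ is the law of $(X^\Lambda,\varepsilon_\Lambda)$. In particular, this measure has mass one.*

This is a formula of Kac–Rice type [Azaïs and Wschebor, 2009]. For linear models, the determinant goes back to [Whittle, 1954]. Appendix A gives a proof under our regularity assumptions. We denote by $\mu$ the measure obtained for $\Lambda=\mathbb T$.

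A *loop* of length $k$, rooted at $t_0$, is a sequence $\gamma=(t_0,\dots,t_k=t_0)$ with steps in $\mathcal B$. Put

$$\phi_\gamma=-\frac1k\operatorname{tr}(J_{t_0t_1}\cdots J_{t_{k-1}t_k}),\qquad w_\gamma=\frac dk\prod_{i<k}\lambda_{t_{i+1}-t_i}.$$

The matrix $J_\Lambda$ has operator norm at most $\rho$ for $\max_t\|x_t\|$. Expanding the logarithm gives

$$\ln\det(\mathrm{Id}-J_\Lambda)=\sum_{\gamma\subset\Lambda}\phi_\gamma,\qquad|\phi_\gamma|\le w_\gamma,\qquad\sum_{\gamma\ni t,\ \gamma\text{ of length }k}w_\gamma\le d\rho^k.\tag{9}$$

**Lemma 3.** *Let $C_0=\exp(d/(1-\rho))$ and $\Lambda\cup(\Lambda+\mathcal B)\subset\Lambda'\subset\mathbb T$, with $\Lambda$ possibly empty. For every $m$ and every Borel function $g\ge0$ of $(\xi_\Lambda,x_{\Lambda'})$,*

$$\int g\prod_{t\in\Lambda'}\mathbf 1\{P_t\subset E_m\}\,d\mu\le(C_0m)^{|\Lambda'|}\int g\prod_{t\in\Lambda}q_t\mathbf 1\{P_t\subset E_m\}\;d\xi_\Lambda\,dx_{\Lambda'\setminus\Lambda}.$$

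*Proof.* By (9), $\det(\mathrm{Id}-J)\le C_0^{|\Lambda'|}\det(\mathrm{Id}-J_{\mathbb T\setminus\Lambda'})$. After this replacement, integrating $(P_t,v_t)$ gives a factor at most $m$ for each $t\in\Lambda'\setminus\Lambda$. Integrating $\xi_{\mathbb T\setminus\Lambda'}$ then gives one, by Lemma 2. ∎

## 5 Approximation of the statistic

### 5.1 Idea

The measure $\mu$ is a Gibbs measure whose interactions may be strong, discontinuous and infinite. We condition on a slightly noisy observation $Z$ of the field, in the spirit of stochastic localization [Eldan, 2013], and approximate $\Psi(X)$ by

$$\tilde\Psi(Z)=\mathbb E[\Psi(X)\mid Z].$$

A measurable function is almost constant on most small sets. So, given $Z$, the interactions are weak outside a sparse random set, and two conditional samples can be exchanged on small clusters. This controls $\Psi-\tilde\Psi$. The noise also hides small moves of the field, which lets us control $\tilde\Psi$ by coupling the innovations.

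The exchange uses the representation of [Edwards and Sokal, 1988] for two replicas, as in [Sheffield, 2005] and [van den Berg and Gandolfi, 2013]. It is related to disagreement percolation [van den Berg, 1993]. The coupling of the innovations is that of [Marton, 1996].

### 5.2 Notations

Let $\ell$ be a multiple of $r$, let $N\ge20$, and cut $\mathbb T=(\mathbb Z/N\ell\mathbb Z)^\kappa$ into *boxes* of side $\ell$. The boxes form a torus of side $N$, equipped with the sup distance. Boxes at distance one are adjacent. For a box or a set of boxes $\Gamma$, let $\Gamma^{(k)}$ be the set of boxes within distance $k$ of $\Gamma$. We identify a set of boxes with its union, but $|\Gamma|$ counts boxes.

No constant below depends on $N$ or $\Psi$. Constants denoted $C_\kappa$ depend only on $\kappa$.

**Definition 1.** A random set of boxes $\mathcal M$ is *$\beta$-sparse* if $\mathbb P(\Gamma\subset\mathcal M)\le\beta^{|\Gamma|}$ for every set of boxes $\Gamma$.

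The construction has a parameter $\delta\in(0,1/2)$. We say *sparse* for $\beta$-sparse, where $\beta$ depends only on $\kappa$ and $\delta$ and tends to $0$ with $\delta$.

**Lemma 4.**

1. *It suffices to check sparseness on sets $\Gamma$ whose boxes are at mutual distances larger than a fixed $k$.*
2. *If $\mathcal M$ and $\mathcal M'$ are sparse, so are $\mathcal M\cup\mathcal M'$ and, for fixed $k$, $\mathcal M^{(k)}$.*
3. *Let $(K_i)$ be independent random sets of boxes with $\sum_i\mathbb E[\delta^{-|K_i|};\,b\in K_i]\le1$ for every box $b$. Then $\bigcup_iK_i$ is $3\delta$-sparse.*

*Proof.* (1) Every $\Gamma$ has such a subset with at least $|\Gamma|/(2k+1)^\kappa$ boxes.

(2) Suppose both sets are $\beta$-sparse. If their union contains $\Gamma$, one of them contains at least half of $\Gamma$. Summing over the possible values of $\Gamma\cap\mathcal M$ gives the bound $(2\sqrt\beta)^{|\Gamma|}$. If the boxes of $\Gamma$ are at mutual distances larger than $2k$, a union bound gives $\mathbb P(\Gamma\subset\mathcal M^{(k)})\le((2k+1)^\kappa\beta)^{|\Gamma|}$, and (1) applies.

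(3) By Markov's inequality and independence,

$$\mathbb P\Big(\Gamma\subset\bigcup_iK_i\Big)\le\delta^{|\Gamma|}\prod_i\mathbb E\,\delta^{-|K_i\cap\Gamma|}\le\delta^{|\Gamma|}\exp\Big(\sum_{b\in\Gamma}\sum_i\mathbb E[\delta^{-|K_i|};\,b\in K_i]\Big)\le(3\delta)^{|\Gamma|}.\qquad∎$$

**Large innovations.** Let $R(e)=\ln W(e)/\ln(1/\theta)$. If $R(e)>\ell$, let $\Delta_s(e)$ be the set of boxes meeting $\{t:|t-s|\le R(e)\}$. Otherwise let $\Delta_s(e)=\emptyset$. A nonempty $\Delta_s(e)$ is connected, contains $s$, and has at most $(4R(e)/\ell)^\kappa$ boxes. Moreover,

$$t\notin\Delta_s(e)\quad\Longrightarrow\quad G(s-t)W(e)\le\frac{\theta^{|s-t|-\ell}}{1-\rho}.\tag{10}$$

Writing $R=R(\varepsilon_0)$, we have for every box $b$ and all large $\ell$

$$\sum_s\mathbb E\big[\delta^{-|\Delta_s(\varepsilon_s)|};\,b\in\Delta_s(\varepsilon_s)\big]\le\mathbb E\big[(3R)^\kappa\delta^{-(4R/\ell)^\kappa};\,R>\ell\big]\le1.\tag{11}$$

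Indeed, the middle term tends to $0$ by (H₂) and dominated convergence. So $\mathcal W(\varepsilon)=\bigcup_s\Delta_s(\varepsilon_s)$ is sparse.

**Long loops.** A loop of length $k$ is *short* if $kr\le\ell$, and *long* otherwise. For a long loop, let $K_\gamma$ be the union of the sets $b^{(1)}$ over the boxes $b$ it visits. This set is connected. Cutting the loop into pieces of at most $\ell/r$ sites shows that $|K_\gamma|\le2\cdot5^\kappa kr/\ell$. By (9), for every box $b$ and all large $\ell$,

$$\sum_{\gamma\text{ long}:\ b\in K_\gamma}4w_\gamma\delta^{-|K_\gamma|}\le4d(3\ell)^\kappa\sum_{k>\ell/r}\big(\rho\,\delta^{-2\cdot5^\kappa r/\ell}\big)^k\le1.\tag{12}$$

Given $\delta$, we fix $\ell$ satisfying (11) and (12).

**Factors.** The density of $\mu$ is $\prod_iV_i$, where $i$ runs over the boxes and the long loops, and

$$V_b=\exp\Big(\sum_{\gamma\text{ short, rooted in }b}\phi_\gamma\Big)\prod_{t\in b}q_t,\qquad V_\gamma=\exp(\phi_\gamma).$$

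With $K_b=b^{(1)}$, each $V_i$ depends only on the configuration in the connected set $K_i$.

### 5.3 Noisy observation of the fixed point

Let $(L_t)$ be i.i.d., independent of $\varepsilon$, with density proportional to $\exp(-\|x\|)$. For $h>0$, let $k_h$ be the density of $hL_0$. The *observation* is

$$Z_t=(z_t,P_t)=\big(X_t+hL_t,\ P(\varepsilon_t)\big).$$

By Lemma 2, the field and its observation have the same joint law if we instead draw $\xi\sim\mu$ and observe $(x_t+hL_t,P_t)$. The conditional law of $\xi$ given $Z$ is then

$$\mu_Z(d\xi)\propto\prod_iV_i(\xi)\,\pi_Z(d\xi).$$

Here $\pi_Z$ is the product measure under which $x_t$ has density $k_h(\cdot-z_t)$, the part $P_t$ is the observed one, and $v_t$ is uniform. We consider only values of $Z$ for which the normalizing constant is positive; these have probability one. Viewing $\Psi$ as a function of the $x$-coordinates of $\xi$, we have $\tilde\Psi(Z)=\int\Psi\,d\mu_Z$.

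**Definition 2.** Given $(\xi,Z)$ and a box $b$, obtain $\tilde\xi$ from $\xi$ by resampling the coordinates in $b^{(1)}$ from $\pi_Z$. The box $b$ is *regular* if $V_{b'}(\xi)>0$ for all $b'\in b^{(2)}$ and, with probability at least $1-\delta$ over the resampling,

$$|\ln V_{b'}(\tilde\xi)-\ln V_{b'}(\xi)|\le\delta\quad\text{for all }b'\in b^{(2)}.\tag{13}$$

Let $\mathcal N(\xi,Z)$ be the set of non-regular boxes.

Regularity of $b$ depends only on $\xi$ in $b^{(3)}$ and on $Z$ in $b^{(1)}$.

**Lemma 5.** *Given $\delta$ and $\ell$, one can choose $\mathcal P$ and $h$, independently of $N$, so that $\mathcal N(\xi,Z)$ is sparse when $Z$ is the observation and $\xi$ has conditional law $\mu_Z$.*

The proof is in Appendix B. We fix such $\mathcal P$ and $h$.

### 5.4 Exchange lemma

For two configurations $\xi,\xi'$ and a set of boxes $U$, let $\xi^U$ equal $\xi'$ on $U$ and $\xi$ elsewhere. The *exchange on $U$* is the map $\sigma_U(\xi,\xi')=(\xi^U,\xi^{U^c})$.

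**Lemma 6.** *Fix two observations $Z,Z'$, and let $D$ be the set of boxes on which they differ. Let $\xi\sim\mu_Z$ and $\xi'\sim\mu_{Z'}$ be independent. With additional randomness, one can define sets of boxes $\mathcal O$ and $\mathcal A$ with the following properties.*

1. *Given $\mathcal O$, the law of $(\xi,\xi')$ is invariant under $\sigma_U$ whenever $U\cap D=\emptyset$ and each component of $\mathcal O$ lies in $U$ or in $U^c$.*
2. *The set $\mathcal A$ is sparse, uniformly in $Z,Z'$, and*
$$\mathcal O\subset D^{(2)}\cup\mathcal N(\xi,Z)^{(1)}\cup\mathcal N(\xi',Z')^{(1)}\cup\mathcal A.$$

*Proof.* Put $Q_i=V_i(\xi)V_i(\xi')$ and $\underline Q_i=\min_UQ_i\circ\sigma_U$. Given $(\xi,\xi')$, declare the indices $i$ *open* independently, with probabilities $1-\underline Q_i/Q_i$. A long loop is open with probability at most $4w_\gamma$, so finitely many indices are open. Let $\mathcal O$ be the union of the sets $K_i$ with $i$ open.

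Given that the set of open indices is $O$, the density of $(\xi,\xi')$ with respect to $\pi_Z\otimes\pi_{Z'}$ is proportional to

$$\prod_{i\notin O}\underline Q_i\prod_{i\in O}(Q_i-\underline Q_i).$$

Every $\underline Q_i$ is invariant under all exchanges. The function $Q_i$ is invariant under $\sigma_U$ if $K_i$ lies in $U$ or in $U^c$. The reference measure is invariant if $U\cap D=\emptyset$. This proves (1).

Call a box $b$ *accidental* if it is open, is regular for both $(\xi,Z)$ and $(\xi',Z')$, and satisfies $b^{(1)}\cap D=\emptyset$. Let $\mathcal A$ be the union of the sets $K_i$ over accidental boxes and open long loops. The inclusion in (2) follows. The contribution of the loops is sparse by (12) and Lemma 4(3), applied given $(\xi,\xi')$. It remains to show that the set of accidental boxes is sparse.

Fix $b$ with $b^{(1)}\cap D=\emptyset$, and condition on $\xi,\xi'$ outside $b^{(1)}$. Let $\pi$ be the common marginal of $\pi_Z$ and $\pi_{Z'}$ on $b^{(1)}$. The conditional density of $\xi_{b^{(1)}}$ with respect to $\pi$ is proportional to $\prod_{b'\in b^{(2)}}V_{b'}$ times a product of loop factors. By (12), the logarithm of the latter product is at most $3^\kappa/4$ in absolute value. At a point where $b$ is regular, (13) bounds the normalizing integral from below. The density at such a point is therefore at most

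$$(1-\delta)^{-1}\exp(5^\kappa\delta+3^\kappa/2)\le C_\kappa.$$

The same holds for $\xi'$.

If there is no regular point, $b$ cannot be accidental. Otherwise, (13) provides a number $w>0$ with $\pi(|\ln(V_b/w)|>\delta)\le\delta$. Under $\pi\otimes\pi$, each of the $2^{3^\kappa}$ configurations $\xi^U$, $U\subset b^{(1)}$, has law $\pi$. Outside an event of $\pi\otimes\pi$-probability at most $2^{3^\kappa}\delta$, we therefore have $1-\underline Q_b/Q_b\le4\delta$. Combining this with the two density bounds, the conditional probability that $b$ is accidental is at most $C_\kappa\delta$.

Given $(\xi,\xi')$, boxes are accidental independently, and the probability for $b$ depends only on the coordinates in $b^{(3)}$. If the boxes of $\Gamma$ are at mutual distances larger than $4$, we can thus apply the last bound to each of them in turn. They are all accidental with probability at most $(C_\kappa\delta)^{|\Gamma|}$. Lemma 4 concludes. ∎

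### 5.5 Approximation error

Put $p=9^{-\kappa}\exp(-2)$ and $\beta_0=(p/2)^3$. We now fix $\delta$, depending only on $\kappa$, so small that $\mathcal A$ and $(\mathcal N\cup\mathcal W)^{(2)}$ are $\beta_0$-sparse. By Lemma 4, this requires nothing of the joint law of $\mathcal N$ and $\mathcal W$.

Let $\Psi$ be a function on $(\mathbb R^d)^{\mathbb T}$ with differences bounded by $(c_t)$. Write

$$c_b=\sum_{t\in b}c_t,\qquad c(\Gamma)=\sum_{b\in\Gamma}c_b,\qquad\|c\|^2=\sum_bc_b^2.$$

**Until the end of Section 5, we assume that $c_b\le1/16$ for every box.**

A nonempty connected set $\Gamma$ is *$\mathcal M$-dense* if $|\Gamma\cap\mathcal M|\ge|\Gamma|/3$. An *$\mathcal M$-packing* is a possibly empty family of disjoint $\mathcal M$-dense sets. For a constant $\alpha\ge6$, to be chosen in Section 5.6, define

$$f(\Gamma)=\min\big(|\Gamma|,\ \alpha\,c(\Gamma)^2|\Gamma|^{\kappa+2}\big),\qquad T(\mathcal M)=\max_{\mathcal M\text{-packings }(\Gamma_j)}\ \sum_jf(\Gamma_j).$$

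**Lemma 7.**

1. *If $\mathcal M$ is $\beta_0$-sparse, a given connected set $\Gamma$ is $\mathcal M$-dense with probability at most $p^{|\Gamma|}$, and $\ln\mathbb E\exp T(\mathcal M)\le C_\kappa\alpha\|c\|^2$.*
2. *The numbers $\bar y_b=\sum_{\Gamma\ni b,\ \Gamma\text{ connected}}p^{|\Gamma|}c(\Gamma)$ satisfy $\sum_b\bar y_b^2\le C_\kappa\|c\|^2$.*
3. *For every set $\mathcal M$ there are numbers $y_b(\mathcal M)\ge0$ with $\sum_by_b(\mathcal M)^2\le C_\kappa T(\mathcal M)/\alpha$ and the following property. For every set of boxes $S$ and every $\mathcal M$-packing $(\Gamma_j)$ whose members all meet $S$,*
$$\sum_jc(\Gamma_j)\le\frac{T(\mathcal M)}{16}+\sum_{b\in S}y_b(\mathcal M).$$

The proof is in Appendix C.

**Lemma 8** (Approximation error). *We have*

$$\ln\mathbb E\exp\big(2(\Psi(X)-\tilde\Psi(Z))\big)\le(2+C_\kappa\alpha)\|c\|^2.$$

*Proof.* Apply Lemma 6 given $Z$, with $Z'=Z$. By Jensen's inequality, it suffices to bound $\mathbb E\exp(2(\Psi(\xi)-\Psi(\xi')))$.

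Partition the boxes into the components of $\mathcal O$ and the remaining single boxes. Include each class in a set $U$ by an independent fair coin. By Lemma 6(1), $2(\Psi(\xi)-\Psi(\xi'))$ has the same law as

$$Y=2\big(\Psi(\xi^U)-\Psi(\xi^{U^c})\big).$$

Condition on everything except the coins. Then $Y$ has mean zero, and the coin of a class $\Gamma$ changes it by at most $4c(\Gamma)$. Reveal the coins one at a time. Each martingale increment is centred and lies in an interval of length at most $4c(\Gamma)$. By Hoeffding's lemma and the trivial bound, the logarithm of its conditional exponential moment is at most

$$\min\big(2c(\Gamma)^2,\,4c(\Gamma)\big)\le f(\Gamma)/3.$$

The single boxes contribute at most $2\|c\|^2$ in total. By Lemma 6(2), each component of $\mathcal O$ is dense for one of the three $\beta_0$-sparse sets $\mathcal A$, $\mathcal N(\xi,Z)^{(1)}$ and $\mathcal N(\xi',Z)^{(1)}$. If $T_0,T_1,T_2$ are the corresponding values of $T$, then

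$$\mathbb E\exp Y\le\exp(2\|c\|^2)\ \mathbb E\exp\big((T_0+T_1+T_2)/3\big).$$

Hölder's inequality and Lemma 7(1) conclude. ∎

### 5.6 Deviation inequality for $\tilde\Psi$

We will use the entropy inequality: if a law $\nu$ has relative entropy $\mathcal H$ with respect to a law $\nu_0$, then for bounded $Y$,

$$\int Y\,d\nu\le\mathcal H+\ln\int\exp(Y)\,d\nu_0.\tag{14}$$

**Theorem 4.** *Let $\varepsilon'$ have a positive density with respect to $\mu_\varepsilon^{\otimes\mathbb T}$, with relative entropy $\mathcal H<\infty$. Let $Z'$ be the observation formed from $\varepsilon'$ and $X'=X(\varepsilon')$. There is a constant $C_2$, depending only on the model, such that*

$$\mathbb E\tilde\Psi(Z')-\mathbb E\tilde\Psi(Z)\le\frac{\mathcal H}2+C_2\|c\|^2.$$

*Proof.* **Step 1: the coupling.** In a maximal coupling $(Y,Y')$ of two densities $g,g'$, we have $\mathbb P(Y\ne Y'\mid Y)=(1-g'(Y)/g(Y))_+$, and symmetrically.

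Order the sites, and let $g_t$ be the conditional density of $\varepsilon'_t$ given $\varepsilon'_{<t}$ with respect to $\mu_\varepsilon$. Following Marton, couple $\mu_\varepsilon$ and $g_t\mu_\varepsilon$ maximally at each successive site. The future of either sequence depends on the joint past only through its own past. Hence

$$\mathbb P(\varepsilon_t\ne\varepsilon'_t\mid\varepsilon,\varepsilon'_{<t})=(1-g_t(\varepsilon_t))_+,\qquad\mathbb P(\varepsilon_t\ne\varepsilon'_t\mid\varepsilon')=(1-1/g_t(\varepsilon'_t))_+.$$

Taylor's formula at $1$ gives $(1-g)_+^2+g(1-1/g)_+^2\le2(g\ln g-g+1)$ for $g>0$. With Jensen's inequality and the chain rule for entropy, this yields

$$\sum_t\mathbb E\big[\mathbb P(\varepsilon_t\ne\varepsilon'_t\mid\varepsilon)^2+\mathbb P(\varepsilon_t\ne\varepsilon'_t\mid\varepsilon')^2\big]\le2\mathcal H.\tag{15}$$

Given $(\varepsilon,\varepsilon')$, couple $z_t$ and $z'_t$ maximally, independently over $t$. Since $\ln k_h$ is $1/h$-Lipschitz,

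$$\mathbb P(z_t\ne z'_t\mid\varepsilon,\varepsilon',Z)\le\|X_t-X'_t\|/h.\tag{16}$$

The same bound holds with $Z'$ in place of $Z$ in the conditioning.

Finally, given $(\varepsilon,\varepsilon',Z,Z')$, draw $\xi,\xi',\mathcal O,\mathcal A$ as in Lemma 6. Put

$$\omega_1=(\varepsilon,Z,\xi),\qquad\omega_2=(\varepsilon',Z',\xi').$$

Given $(\varepsilon,\varepsilon')$, the law of $(Z,\xi)$ depends only on $\varepsilon$. The law of $(Z',\xi')$ is obtained from $\varepsilon'$ by the same kernel. In particular, the law of $\omega_2$ has relative entropy $\mathcal H$ with respect to that of $\omega_1$.

**Step 2: sources of disagreement.** Let

$$\mathcal W^*=\bigcup_{s:\,\varepsilon_s\ne\varepsilon'_s}\big(\Delta_s(\varepsilon_s)\cup\Delta_s(\varepsilon'_s)\big).$$

Call a site $t$ a *source* if $\varepsilon_t\ne\varepsilon'_t$, or if $z_t\ne z'_t$ and $t\notin\mathcal W^*$. Let $S_0$ be the set of boxes containing a source, and let $S=S_0^{(3)}$. By (6), (10) and (16),

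$$\mathbb P(t\text{ is a source}\mid\omega_1)\le\Big(1+\frac{2\theta^{-\ell}}{h(1-\rho)}\Big)\sum_s\theta^{|s-t|}\,\mathbb P(\varepsilon_s\ne\varepsilon'_s\mid\varepsilon).$$

The same bound holds with $(\omega_2,\varepsilon')$ in place of $(\omega_1,\varepsilon)$ in the conditionings. A union bound over $t\in b^{(3)}$, Young's inequality and (15) give a constant $C_1$, independent of $\alpha$, such that

$$\sum_b\mathbb E\big[\mathbb P(b\in S\mid\omega_i)^2\big]\le C_1\mathcal H,\qquad i=1,2.\tag{17}$$

We fix $\alpha=\max(6,\,256\,C_1C_\kappa)$, where $C_\kappa$ is the constant of Lemma 7.

**Step 3: exchange away from the disagreements.** Let $\mathcal C$ be the union of the components of $\mathcal O\cup D$ that meet $D$. Lemma 6(1) applies to $U=\mathcal C^c$, and $\xi^U$ agrees with $\xi'$ outside $\mathcal C$. Thus

$$\mathbb E\tilde\Psi(Z')-\mathbb E\tilde\Psi(Z)=\mathbb E\big[\Psi(\xi')-\Psi(\xi^U)\big]\le\mathbb E\,c(\mathcal C).\tag{18}$$

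Define

$$\mathcal M_0=\mathcal A,\qquad\mathcal M_1=\big(\mathcal N(\xi,Z)\cup\mathcal W(\varepsilon)\big)^{(2)},\qquad\mathcal M_2=\big(\mathcal N(\xi',Z')\cup\mathcal W(\varepsilon')\big)^{(2)},$$

and let $\mathcal M$ be their union. We have $D\subset S_0\cup\mathcal W^*$, and every box of $\mathcal W^*$ is connected to $S_0$ within $\mathcal W^*$. By Lemma 6(2), every box of $\mathcal C$ is therefore connected to $S_0$ by a path in $S_0^{(2)}\cup\mathcal M$. Following this path until it first enters $S_0^{(2)}$, we see that the box lies in $S$ or in a component of $\mathcal M$ that meets $S$.

Each such component is $\mathcal M_i$-dense for some $i\in\{0,1,2\}$; assign it to the smallest such $i$. The components assigned to $i$ form an $\mathcal M_i$-packing. Let $\Sigma_i$ be the sum of their weights $c(\Gamma)$. Then

$$c(\mathcal C)\le c(S)+\Sigma_0+\Sigma_1+\Sigma_2.\tag{19}$$

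**Step 4: the four terms.** Given $(\varepsilon,\varepsilon',Z,Z')$, the set $S$ is fixed and $\mathcal A$ is $\beta_0$-sparse. By Lemma 7(1)–(2), the Cauchy–Schwarz inequality and (17),

$$\mathbb E[c(S)+\Sigma_0]\le\sum_b(c_b+\bar y_b)\,\mathbb P(b\in S)\le(1+\sqrt{C_\kappa})\|c\|\sqrt{C_1\mathcal H}\le\frac{\mathcal H}4+(1+\sqrt{C_\kappa})^2C_1\|c\|^2.$$

The sets $\mathcal M_1$ and $\mathcal M_2$ are the same function of $\omega_1$ and $\omega_2$ respectively, and $\mathcal M_1$ is $\beta_0$-sparse. By (14) and Lemma 7(1),

$$\mathbb ET(\mathcal M_i)\le\mathcal H+C_\kappa\alpha\|c\|^2,\qquad i=1,2.$$

Since $y_b(\mathcal M_i)$ is a function of $\omega_i$, Lemma 7(3), (17) and the choice of $\alpha$ give

$$\begin{aligned}\mathbb E\Sigma_i&\le\frac{\mathbb ET(\mathcal M_i)}{16}+\sum_b\mathbb E\big[y_b(\mathcal M_i)\,\mathbb P(b\in S\mid\omega_i)\big]\\&\le\frac{\mathbb ET(\mathcal M_i)+\sqrt{\mathcal H\,\mathbb ET(\mathcal M_i)}}{16}\le\frac{\mathcal H+C_\kappa\alpha\|c\|^2}8.\end{aligned}$$

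Inserting these bounds in (19) and (18) proves the theorem. ∎

## 6 Deviation inequality for $\Psi$ and $S_{\mathcal I}$

### 6.1 Concentration

*Proof of Theorem 2.* **Small differences on the torus.** Suppose that $c_b\le1/16$ for all $b$. Let $\varepsilon'$ have density proportional to $\exp\Psi(X(\cdot))$, with relative entropy $\mathcal H$. Then

$$\ln\mathbb E\exp\Psi(X)=\mathbb E\Psi(X')-\mathcal H.$$

The law of $(\varepsilon',Z')$ has relative entropy $\mathcal H$ with respect to that of $(\varepsilon,Z)$. By (14) and Lemma 8,

$$\mathbb E\Psi(X')-\mathbb E\tilde\Psi(Z')\le\frac{\mathcal H}2+\frac{2+C_\kappa\alpha}2\|c\|^2.$$

Add the bound of Theorem 4 and use $\mathbb E\tilde\Psi(Z)=\mathbb E\Psi(X)$. The entropy cancels, leaving

$$\ln\mathbb E\exp\big(\Psi(X)-\mathbb E\Psi(X)\big)\le C_3\|c\|^2$$

for a constant $C_3$.

**Arbitrary differences on the torus.** We use a reduction from [Dedecker and Gouëzel, 2015]. Define $\Psi_0$ by setting to zero the arguments of $\Psi$ in the boxes with $c_b>1/16$. The previous case applies to $\Psi_0$, and

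$$|\Psi-\Psi_0|\le\sum_{b:\,c_b>1/16}c_b\le16\|c\|^2.$$

Since $\|c\|^2\le\ell^\kappa\sum_tc_t^2$, inequality (3) holds on the torus with $C=(C_3+32)\ell^\kappa$.

**Passage to $\mathbb Z^\kappa$.** Let $\Psi$ depend on a finite set $\Lambda$. The torus solution $X^N$ is obtained by periodizing the innovations of a cube of side $N\ell$ around the origin. By (6) and (7), $X^N_\Lambda\to X_\Lambda$ in probability as $N\to\infty$. Lemma 3, applied to the pair of sets $\emptyset\subset\Lambda$, gives for every $m$ and every Borel set $A$

$$\mathbb P(X^N_\Lambda\in A)\le(C_0m)^{|\Lambda|}\mathrm{Leb}(A)+|\Lambda|\,\mathbb P(\varepsilon_0\notin E_m).$$

For open $A$, the bound passes to $X_\Lambda$. By the theorems of Lusin and Tietze, a bounded Borel function agrees with a continuous function having the same bound, outside an open set of arbitrarily small Lebesgue measure. It follows that $\mathbb Eg(X^N_\Lambda)\to\mathbb Eg(X_\Lambda)$ for every bounded Borel $g$.

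The functions $\Psi$ and $\exp\Psi$ are bounded, so (3) follows. Applying (3) to $\pm u\Psi/(2C\sum_tc_t^2)$ and using Markov's inequality gives (4). ∎

Corollary 1 follows from (4), (2) and a union bound.

### 6.2 Role of the hypotheses

*Proof of Theorem 3(1).* For an even $r$, take $\mathcal B=\{1\}\times\{-r,\dots,r\}^{\kappa-1}$ and

$$F(x,e)=\lambda\min_{s\in\mathcal B}x_s+e,\qquad\lambda=\frac1{2|\mathcal B|}.$$

Hypothesis (H₁) holds with $\rho=1/2$, and (H₂) holds on $E=[0,1]$. The solution is $X_t=\min\sum_{k\ge0}\lambda^k\varepsilon_{t_k}$, the minimum being over infinite paths from $t$ with steps in $\mathcal B$. It is attained by compactness. So $X_t\le0$ exactly when some such path carries only zero innovations.

In the plane of the first two coordinates, cut each line with fixed first coordinate into intervals of $r/2$ sites. Each interval contains a zero innovation with probability $1-(1-\beta)^{r/2}$, independently of the others. Every site of the $i$-th interval of a line is joined by a step to every site of the $i$-th and $(i+1)$-th intervals of the next line. Oriented site percolation in the plane has critical probability less than one [Durrett, 1984]. Hence $\vartheta=\mathbb P(X_0\le0)>0$ for large $r$.

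For a cube $\mathcal I$, every infinite path from $\mathcal I$ visits $(\mathcal I+\mathcal B)\setminus\mathcal I$, which has $O(n^{1-1/\kappa})$ sites. With probability at least $\exp(-C'n^{1-1/\kappa})$, all innovations on this set are positive. On that event $S_{\mathcal I}=0$, whereas $\mathbb ES_{\mathcal I}=\vartheta n$. ∎

*Proof of Theorem 3(2).* Sufficiency is Theorem 2. For necessity, note that (7) holds with $W(e)=1+|e|$, so $X_t=\sum_sG(s-t)\varepsilon_s$ is well defined. The field $Y_t=X_t-G(-t)\varepsilon_0$ is independent of $\varepsilon_0$. Since $G$ is bounded, we can choose $M$ with $\mathbb P(|X_t|>M)\le1/4$ and $\mathbb P(|Y_t|>M)\le1/4$ for all $t$.

Let $\mathcal I=\{-k,\dots,k\}^\kappa$ and $S_{\mathcal I}=\sum_{t\in\mathcal I}\mathbf 1\{|X_t|>M\}$. With probability at least $1/2$, at least half of the sites of $\mathcal I$ have $|Y_t|\le M$. Also $G(-t)\ge\lambda^{\kappa k}$ on $\mathcal I$. If in addition $|\varepsilon_0|>2M\lambda^{-\kappa k}$, then $S_{\mathcal I}\ge n/2\ge\mathbb ES_{\mathcal I}+n/4$. By independence and (4),

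$$\mathbb P\big(|\varepsilon_0|>2M\lambda^{-\kappa k}\big)\le4\exp\Big(-\frac{(2k+1)^\kappa}{64C}\Big)\quad\text{for all }k.$$

This implies the stated moment condition for small $a$. ∎

## References

[Azaïs and Wschebor, 2009] Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

[Chazottes et al., 2007] Chazottes, J.-R., Collet, P., Külske, C., and Redig, F. (2007). Concentration inequalities for random fields via coupling. *Probability Theory and Related Fields*, 137.

[Chazottes et al., 2026] Chazottes, J.-R., Gallo, S., and Takahashi, D. Y. (2026). Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618.

[Dedecker and Fan, 2015] Dedecker, J. and Fan, X. (2015). Deviation inequalities for separately Lipschitz functionals of iterated random functions. *Stochastic Processes and their Applications*, 125.

[Dedecker and Gouëzel, 2015] Dedecker, J. and Gouëzel, S. (2015). Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electronic Communications in Probability*, 20. arXiv:1412.1794.

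[Doukhan and Truquet, 2007] Doukhan, P. and Truquet, L. (2007). A fixed point approach to model random fields. *ALEA*, 3.

[Durrett, 1984] Durrett, R. (1984). Oriented percolation in two dimensions. *Annals of Probability*, 12.

[Edwards and Sokal, 1988] Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38.

[El Machkouri et al., 2013] El Machkouri, M., Volný, D., and Wu, W. B. (2013). A central limit theorem for stationary random fields. *Stochastic Processes and their Applications*, 123.

[Eldan, 2013] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23.

[Garnier and Langhendries, 2020] Garnier, R. and Langhendries, R. (2020). Deviation bound for non-causal machine learning. Preprint.

[Garnier and Langhendries, 2022] Garnier, R. and Langhendries, R. (2022). Concentration inequalities for non-causal random fields. *Electronic Journal of Statistics*, 16. arXiv:2009.08905.

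[Jiang et al., 2025] Jiang, W., Wang, Y., Wu, Z., and Xu, X. (2025). Limit theorems for network data without metric structure. arXiv:2511.17928.

[Kallenberg, 2021] Kallenberg, O. (2021). *Foundations of Modern Probability*, third edition. Springer.

[Külske, 2003] Külske, C. (2003). Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Communications in Mathematical Physics*, 239.

[Marton, 1996] Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 6.

[McDiarmid, 1989] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

[Sheffield, 2005] Sheffield, S. (2005). *Random Surfaces*. Astérisque, 304.

[van den Berg, 1993] van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics*, 152.

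[van den Berg and Gandolfi, 2013] van den Berg, J. and Gandolfi, A. (2013). BK-type inequalities and generalized random-cluster representations. *Probability Theory and Related Fields*, 157. arXiv:1203.3665.

[Whittle, 1954] Whittle, P. (1954). On stationary processes in the plane. *Biometrika*, 41.

## A Proof of Lemma 2

Fix parts $(P_t)_{t\in\Lambda}$. It suffices to test the two measures against nonnegative functions $g(x,e)=g_*(x)\prod_{t\in\Lambda}g_t(e_t)$, where $g_*$ is continuous with compact support and each $g_t$ is bounded, Borel and zero outside $P_t$.

For fixed $e\in E^\Lambda$, the map

$$\Theta_e(x)=\big(x_t-F(x_{t+\mathcal B},e_t)\big)_{t\in\Lambda}$$

is the identity minus a $\rho$-contraction for $\max_t\|x_t\|$. It is thus a bi-Lipschitz bijection of $(\mathbb R^d)^\Lambda$, and $X^\Lambda=\Theta_\varepsilon^{-1}(0)$.

Let $\mathcal D(x,e)$ be the determinant of the identity minus the matrix with blocks $\partial_sF(x_{t+\mathcal B},e_t)$, for $t,t+s\in\Lambda$. It is positive and bounded. By Rademacher's theorem, it is the Jacobian of $\Theta_e$ for almost every $x$. For a probability density $\varphi$, the Lipschitz change of variables formula gives

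$$\int\varphi(u)\,g(\Theta_e^{-1}(u),e)\,du=\int\varphi(\Theta_e(x))\,g(x,e)\,\mathcal D(x,e)\,dx.$$

Integrate over $e$. On the right, fix $x$, apply (8) at each site, and substitute $y_t=x_t-u_t$. We obtain

$$\int\varphi(u)\,\mathbb Eg(\Theta_\varepsilon^{-1}(u),\varepsilon)\,du=\int\varphi(u)H(u)\,du,\tag{20}$$

where, with $e^u_t=e_{P_t}(x_{t+\mathcal B},x_t-u_t,v_t)$,

$$H(u)=\iint g(x,e^u)\,\mathcal D(x,e^u)\prod_{t\in\Lambda}q_{P_t}(x_{t+\mathcal B},x_t-u_t)\,dx\,dv.$$

The integrand of $H$ is $g_*(x)$ times a polynomial in the functions $q_{P_t}(x_{t+\mathcal B},x_t-u_t)$, $g_t(e^u_t)$ and the entries of $\partial_sF(x_{t+\mathcal B},e^u_t)$. Because $0\notin\mathcal B$, each of these is a fixed bounded Borel function of $(x,v)$, translated by $u_t$ in the coordinate $x_t$. Translations are continuous in $L^1_{\mathrm{loc}}$, so $H$ is continuous.

The expectation in (20) is continuous in $u$ by dominated convergence. Letting $\varphi$ concentrate at $0$ gives $\mathbb Eg(X^\Lambda,\varepsilon)=H(0)$, which is the claim. ∎

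## B Proof of Lemma 5

**Reduction to one box.** Draw $\xi\sim\mu$ and form $Z$ from it. By Lemma 2, the variables $e_t(\xi)$ are i.i.d. with law $\mu_\varepsilon$, and $x=X(e(\xi))$ almost surely. By (5) and (10), there is $M_0$, depending only on $\ell$ and the model, such that $\|x_t\|\le M_0$ outside $\mathcal W(e(\xi))$.

Choose $m$ with $\ell^\kappa\,\mathbb P(\varepsilon_0\notin E_m)\le\delta$. The boxes containing a site with $P_t\not\subset E_m$ form a $\delta$-sparse set. Call $b$ *tame* if $\|x_t\|\le M_0$ and $P_t\subset E_m$ for all $t\in b^{(4)}$. By (11) and Lemma 4, the boxes that are not tame form a sparse set, whatever $\mathcal P$ is. It therefore suffices to treat tame non-regular boxes.

Define the finite measure

$$\tau=\prod_{t\in b^{(3)}}q_t\mathbf 1\{P_t\subset E_m\}\prod_{t\in b^{(4)}}\mathbf 1\{\|x_t\|\le M_0\}\ d\xi_{b^{(3)}}\,dx_{b^{(4)}\setminus b^{(3)}}.$$

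Let $\chi(\xi)$ be the probability that (13) fails, averaged over both $Z$ and $\tilde\xi$. By Markov's inequality, $\mathbb P(b\in\mathcal N\mid\xi)\le\chi(\xi)/\delta$.

Let the boxes of $\Gamma$ be at mutual distances larger than $8$. Given $\xi$, their regularity events are independent. Apply Lemma 3 with $\Lambda=\Gamma^{(3)}$ and $\Lambda'=\Gamma^{(4)}$. The resulting integral factorizes, so

$$\mathbb P(\text{all boxes of }\Gamma\text{ are tame and non-regular})\le\Big(\frac{(C_0m)^{(9\ell)^\kappa}}\delta\int\chi\,d\tau\Big)^{|\Gamma|}.\tag{21}$$

The integral depends on neither $b$ nor $N$. We show that it can be made arbitrarily small by choosing first $\mathcal P$ and then $h$.

On $b^{(1)}$ we can write $\tilde\xi_t=(x_t+h(L_t+L'_t),P_t,\tilde v_t)$, where $L'$ is an independent copy of $L$ and the $\tilde v_t$ are independent uniform variables. Introduce the intermediate configuration $\hat\xi$, equal to $(x_t,P_t,\tilde v_t)$ on $b^{(1)}$ and to $\xi$ elsewhere. The functions $q_t$ do not depend on $v$. So for $b'\in b^{(2)}$, both $V_{b'}(\xi)$ and $V_{b'}(\hat\xi)$ are positive $\tau$-almost everywhere.

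**Choice of the partition.** The sum over short loops in $\ln V_{b'}$ is a fixed polynomial in the bounded entries of $J$. Hence

$$|\ln V_{b'}(\hat\xi)-\ln V_{b'}(\xi)|\le C'\sum_{t\in b^{(1)}}\sum_{s\in\mathcal B}\|J_{t,t+s}(\hat\xi)-J_{t,t+s}(\xi)\|,$$

with $C'$ independent of $\mathcal P$. Put $\bar J_s(x,P)=\mathbb E[\partial_sF(x,\varepsilon_0)\mid\varepsilon_0\in P]$, with value zero on null parts. Compare both matrices in each term with $\bar J_s(x_{t+\mathcal B},P_t)$, and integrate against $\tau\otimes d\tilde v$. Summing over the part at each other site gives a factor at most $m$. Applying (8) at the site $t$, we get

$$\iint|\ln V_{b'}(\hat\xi)-\ln V_{b'}(\xi)|\,d\tau\,d\tilde v\le C''\sum_{s\in\mathcal B}\int\mathbb E\big\|\partial_sF(x,\varepsilon_0)-\bar J_s(x,P(\varepsilon_0))\big\|\,dx.\tag{22}$$

The last integral runs over the $x\in(\mathbb R^d)^{\mathcal B}$ whose coordinates all have norm at most $M_0$, and $C''$ does not depend on $\mathcal P$.

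Let $\mathcal P_k$ be the partition generated by all the sets $E_1,E_2,\dots$ and by the first $k$ members of a countable family generating the Borel sets of $E$. Each $E_j$ is a finite union of its parts. Along $(\mathcal P_k)$, the right side of (22) tends to zero, by martingale convergence for each $x$ and dominated convergence. For any $\eta>0$, we can thus fix $\mathcal P$ so that the set

$$\Big\{\max_{b'\in b^{(2)}}|\ln V_{b'}(\hat\xi)-\ln V_{b'}(\xi)|>\delta/2\Big\}$$

has $\tau\otimes d\tilde v$-measure at most $\eta$.

**Choice of the noise level.** With $\mathcal P$ fixed, $\tau$ charges finitely many choices of parts. For each choice, it has a bounded, compactly supported density. Translates of a Borel function converge to it locally in measure. So for fixed $L,L'$, we have $V_{b'}(\tilde\xi)\to V_{b'}(\hat\xi)$ in $\tau\otimes d\tilde v$-measure as $h\to0$. The limit is positive almost everywhere and the measure is finite, so the logarithms also converge in measure. Integrating over $L,L'$ by dominated convergence gives

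$$\limsup_{h\to0}\int\chi\,d\tau\le\eta.$$

Choose $\eta$, then $\mathcal P$, then $h$, so that the bracket in (21) is at most $\delta$. Lemma 4 concludes. ∎

## C Proof of Lemma 7

All sums over $\Gamma$ are over nonempty connected sets. At most $9^{\kappa n}$ such sets of size $n$ contain a given box, as one sees by traversing a spanning tree. Since $c(\Gamma)^2\le|\Gamma|\sum_{b\in\Gamma}c_b^2$, the choice of $p$ gives

$$\sum_\Gamma p^{|\Gamma|}\exp(|\Gamma|)\,|\Gamma|^{\kappa+2}c(\Gamma)^2\le\|c\|^2\sum_{n\ge1}n^{\kappa+3}\exp(-n)=C_\kappa\|c\|^2.\tag{23}$$

**(1)** Let $(\Gamma_j)$ be disjoint connected sets. By a union bound over the sets $\Gamma_j\cap\mathcal M$, they form an $\mathcal M$-packing with probability at most

$$\prod_j2^{|\Gamma_j|}\beta_0^{|\Gamma_j|/3}=\prod_jp^{|\Gamma_j|}.$$

For an optimal packing, expand the product $\prod_j\big(1+(\exp f(\Gamma_j)-1)\big)$. Every subfamily of a packing is a packing, so

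$$\exp T(\mathcal M)\le\sum_{\mathcal M\text{-packings }(\Gamma_j)}\ \prod_j\big(\exp f(\Gamma_j)-1\big).$$

Taking expectations gives

$$\ln\mathbb E\exp T(\mathcal M)\le\sum_\Gamma p^{|\Gamma|}\big(\exp f(\Gamma)-1\big).$$

Now use $\exp f(\Gamma)-1\le\alpha\,c(\Gamma)^2|\Gamma|^{\kappa+2}\exp(|\Gamma|)$ and (23).

**(2)** Since $\sum_{\Gamma\ni b}p^{|\Gamma|}\le1$, the Cauchy–Schwarz inequality gives $\bar y_b^2\le\sum_{\Gamma\ni b}p^{|\Gamma|}c(\Gamma)^2$. Sum over $b$ and use (23).

**(3)** Put $u(\Gamma)=c(\Gamma)^2|\Gamma|^{\kappa+1}$, so that $f(\Gamma)=|\Gamma|\min(1,\alpha u(\Gamma))$. Call an $\mathcal M$-dense set *light* if $\alpha u(\Gamma)\le1$. Let $y_b(\mathcal M)$ be the largest $c(\Gamma)$ over light sets containing $b$, or zero if there is none.

A member of the packing that is not light satisfies $c(\Gamma)\le|\Gamma|/16=f(\Gamma)/16$. The light members are disjoint and each contains a box of $S$, so their total weight is at most $\sum_{b\in S}y_b(\mathcal M)$. This proves the inequality for packings.

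To bound $\sum_by_b(\mathcal M)^2$, we use a Vitali selection. Scan the light sets in order of decreasing $u$, and keep each set that is disjoint from those already kept. The kept sets $(\Gamma^*_j)$ form an $\mathcal M$-packing. Any light set $\Gamma\ni b$ meets some $\Gamma^*_j$ with $u(\Gamma^*_j)\ge u(\Gamma)$. As $\Gamma$ is connected, $|\Gamma|\ge1+\operatorname{dist}(b,\Gamma^*_j)$. Hence

$$y_b(\mathcal M)^2\le\sum_j\frac{u(\Gamma^*_j)}{(1+\operatorname{dist}(b,\Gamma^*_j))^{\kappa+1}}.$$

Summing over $b$ gives

$$\sum_by_b(\mathcal M)^2\le C_\kappa\sum_j|\Gamma^*_j|\,u(\Gamma^*_j)=\frac{C_\kappa}\alpha\sum_jf(\Gamma^*_j)\le\frac{C_\kappa}\alpha T(\mathcal M).\qquad∎$$
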